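# Control by Deleting Players to Decrease the Penrose–Banzhaf Power Index Has a Sharp Complexity Threshold at the Majority Quota

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deleting players from a weighted voting game, with the quota left unchanged, redistributes power among those who remain. Kaczmarek and Rothe proved that deciding whether deletions can decrease, nonincrease, or maintain a given player's probabilistic Penrose–Banzhaf index is $\mathrm{NP^{PP}}$-complete. Their games have very low quotas. We determine how far the quota can be raised. The results on decreasing and nonincreasing extend to every fixed rational quota ratio below one half, and the result on maintaining extends to every such ratio between 0 and 1. Once a strict majority is required, however, decreasing is only NP-complete and nonincreasing is trivial.

We also locate the transition for a player who holds at most a third of the weight and faces $n$ others. Decreasing its power is PP-complete for quota ratios of at least $1/2-c/n$, for every fixed $c\ge0$. It is $\mathrm{NP^{PP}}$-complete for ratios of at least $1/2-n^{\varepsilon-1}$, for every fixed $0<\varepsilon<1$. The upper bounds come from new estimates of how many players ever need to be deleted, including an exact inequality for which equal weights are extremal.

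## 1 Introduction

Weighted voting games (WVGs) describe councils, parliaments, and shareholder meetings whose members cast different numbers of votes. A member's influence is commonly measured by the probabilistic Penrose–Banzhaf index [3], the probability that its vote decides the outcome. Even deciding whether this index is positive is NP-complete [16], and comparing it across two games is PP-complete [5].

An interested party may try to shift power by changing the quota [18] or by splitting and merging players [1]. Rey and Rothe [17] began the study of control by adding or deleting players. For deletions that decrease, nonincrease, or maintain a player's Penrose–Banzhaf index, they proved coNP-hardness. Kaczmarek and Rothe raised the bound for decreasing to $\Theta_2^p$-hardness [10] and settled control by adding players [11]. They then showed that all three deletion problems are $\mathrm{NP^{PP}}$-complete [12], and they interpret this as protection against attacks using SAT solvers.

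In the games constructed in [12], any two out of a large number of heavy players form a winning coalition. The quota $q$ is thus a small fraction of the total weight $T$. Bodies that take binding decisions normally have $q>T/2$, so that two disjoint groups cannot pass contradictory motions. We ask how close to such bodies the hardness results can be brought.

For the rule $q=\lfloor\rho T\rfloor+1$ with a fixed rational $\rho\in(0,1)$, the answer is as follows (Theorem 11).

| Goal | $\rho<1/2$ | $\rho\ge1/2$ |
|---|---|---|
| decrease | $\mathrm{NP^{PP}}$-complete | NP-complete |
| decrease, unary weights | NP-complete | in P |
| nonincrease | $\mathrm{NP^{PP}}$-complete | always possible |
| maintain | $\mathrm{NP^{PP}}$-complete | $\mathrm{NP^{PP}}$-complete |

Unless $\mathrm{NP}=\mathrm{NP^{PP}}$, exactly one of the three results of [12] therefore survives under strict majority rule.

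Our main result, Theorem 10, describes the transition at one half. Suppose the distinguished player has weight at most $T/3$ and there are $n$ other players. Then decreasing its power is

- NP-complete if $q>T/2$;
- PP-complete if $q\ge(1/2-c/n)T$ for a fixed $c\ge0$, and already if $q=T/2$;
- $\mathrm{NP^{PP}}$-complete if $q\ge(1/2-n^{\varepsilon-1})T$ for a fixed $0<\varepsilon<1$.

Some limit on the player's weight is needed. Without one, $\mathrm{NP^{PP}}$-hardness persists exponentially close to one half (Theorem 12).

The reason for the transition is that a quota near one half leaves only small sets of players to search through. Suppose a player's power can be decreased at all. If $q>T/2$, two deletions suffice. If $q\ge(1/2-\delta)T$ and the player has weight at most $T/3$, then $O((1+\delta n)\log(2+\delta n))$ deletions suffice, however large or irregular the other weights are. This is optimal up to the logarithm.

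Our starting point is to average over players in proportion to their weights, an idea familiar from Chow's theorem on threshold functions [2, 15]. Keller and Klein [13] prove related comparisons between nearby tails of weighted sums, although we do not use their results. Our reductions share with [11, 12] the standard encoding of constraints in the digits of weights, but they do not depend on the games constructed there.

Section 2 fixes notation. Section 3 bounds the number of deletions, and Section 4 derives the complexity results. Section 5 lists open questions. The longest proof is in the appendix.

## 2 Preliminaries

**Definition 1.** A *WVG with a distinguished player* consists of a player $p$, a set $P=\{1,\dots,n\}$ of other players, nonnegative integer weights $w_p,w_1,\dots,w_n$, and a positive integer quota $q$. We write $w(S)=\sum_{j\in S}w_j$, $W=w(P)$, and $T=W+w_p$. We call the game *proper* if $q>T/2$. A *swing* is a set $S\subseteq P$ with $q-w_p\le w(S)<q$. The *probabilistic Penrose–Banzhaf index* $\beta$ of $p$ is the number of swings divided by $2^n$.

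For $M\subseteq P$, let $\beta(M)$ be the index of $p$ after $M$ is deleted and $q$ is kept. The swings of this smaller game are the original swings that avoid $M$. The following problem is due to Rey and Rothe [17].

> **DECREASE**
>
> **Given:** A WVG with a distinguished player, and a budget $k$ with $1\le k\le n$.
>
> **Question:** Is there a set $M\subseteq P$ with $1\le|M|\le k$ and $\beta(M)<\beta$?

NONINCREASE and MAINTAIN are obtained by replacing $<$ with $\le$ and $=$. All three problems are in $\mathrm{NP^{PP}}$ [17]. Numbers are in binary unless we say otherwise. For unary weights, dynamic programming computes $\beta(M)$ in polynomial time [14].

Players in $P$ of weight zero never affect the index of $p$. They can be discarded for DECREASE, and they make the other two problems trivial. We therefore assume $w_j\ge1$ for all $j\in P$.

**Definition 2.** Player $p$ is *vulnerable* if it has a swing and $w_p<q$. In this case, its *deletion number* $d$ is the least size of a set $M$ with $\beta(M)<\beta$.

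A vulnerable player has $\beta(P)=0<\beta$, so $d\le n$. No other player can lose power. This is clear if $\beta=0$. If $w_p\ge q$, the index is the probability that a random subset of the remaining players weighs less than $q$, and deletions cannot lower it.

**Example 1.** Take six players of weight 1, one of whom is $p$. For both $q=4$ and $q=3$ we have $\beta=10/32$. If $q=4$, one deletion lowers the index to $8/32$, so $d=1$. If $q=3$, successive deletions give $12/32$, $12/32$, and $8/32$, so $d=3$.

It is convenient to express swings probabilistically. Choose $S\subseteq P$ uniformly, and put $x_j=-1$ if $j\in S$ and $x_j=1$ otherwise. Define
$$Z=\sum_{j\in P}w_jx_j=W-2w(S),\qquad u=W-2(q-w_p),\qquad v=2q-2-W .$$
Then $S$ is a swing if and only if $-v\le Z\le u$. Moreover,
$$u-v=2(T+1-2q),\qquad u+v=2w_p-2. \tag{1}$$
In particular, the game is proper if and only if $u\le v$.

Let $\Pr_M$ and $\mathbb E_M$ denote conditioning on $S\cap M=\emptyset$, so that $\beta(M)=\Pr_M(-v\le Z\le u)$. Put $Z_M=\sum_{j\notin M}w_jx_j$ and $Z_j=Z_{\{j\}}$. We write $\mathbb E[Y;E]$ for $\mathbb E[Y\mathbf 1_E]$.

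A *random step* draws a player $j\in P$ with probability $w_j/W$ and replaces $M$ by $M\cup\{j\}$. The *drift* of a function of $M$ is its expected change in one step. Some choice of $j$ changes the function by at most its drift, and some choice by at least its drift.

**Lemma 1.** *Let $j\notin M$, let $E$ be an event, and let $t$ be real.*

(a) *$\Pr_{M\cup\{j\}}(E)-\Pr_M(E)=\mathbb E_M[x_j;E]$. Hence $\Pr_M(E)$ has drift $\mathbb E_M[Z_M;E]/W$.*

(b) *$\mathbb E_M[x_j;Z>t]=\Pr_M(x_j=-1,\ t-2w_j<Z\le t)$.*

(c) *If $Y$ is a finitely valued symmetric random variable and $c,t\ge0$, then*
$$\mathbb E[Y;|Y-c|\le t]\ \ge\ \mathbb E[Y;\,|c-t|<Y\le c+t]\ \ge\ 0 .$$

*Proof.* For (a), conditioning on $x_j=1$ multiplies probabilities by $1+x_j$. For (b), flipping $x_j$ shows that $\Pr_M(x_j=1,Z>t)=\Pr_M(x_j=-1,Z>t-2w_j)$. In (c), the values in $[c-t,t-c]$ cancel if $c\le t$, and all values involved are positive if $c>t$. ∎

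We use the following facts from complexity theory.

- GapP is the class of differences of two #P functions. It is closed under subtraction, multiplication, and uniform sums of exponentially many terms. Adding $2^{r(|I|)}$ to a GapP function of $I$, for a suitable polynomial $r$, gives a #P function. Deciding whether a GapP function is positive is in PP [6].
- PP is closed under polynomial-time truth-table reductions [7].
- Deciding whether more than half of all assignments satisfy a formula is PP-complete [9].
- The following problem is $\mathrm{NP^{PP}}$-complete [11].

> **E-EXACT-SAT**
>
> **Given:** A boolean formula $\phi$ and positive integers $k_0$ and $\ell$.
>
> **Question:** Does some assignment to the first $k_0$ variables have exactly $\ell$ satisfying extensions?

## 3 Number of Players to Be Deleted

We first treat proper games.

**Theorem 2.** *In a proper game with $n\ge1$, the following hold.*

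1. *Some player $j$ has $\beta(\{j\})\le\beta$.*
2. *Some player $j$ has $\beta(\{j\})<\beta$ if and only if there is a swing $S$ such that $P\setminus S$ is not a swing.*
3. *If $p$ is vulnerable, then $d\le2$.*

*Proof.* The drift of $\beta(M)$ at $M=\emptyset$ is $\mathbb E[Z;-v\le Z\le u]/W$. Complementation negates $Z$, so complementary swings cancel in this expectation. Since $u\le v$, the complement of a swing with $Z\ge0$ is a swing. Thus every uncancelled swing has $Z<0$.

Hence the drift is nonpositive, and it is negative if an uncancelled swing exists. If none exists, each player belongs to exactly half of the swings, so $\beta(\{j\})=\beta$ for all $j$. This proves the first two statements.

For the third, we may assume that the swings are closed under complementation. Let $S$ be a swing of minimum weight. It is nonempty because $w_p<q$. Deleting some $j\in S$ leaves the index unchanged and the game proper. In the new game $P\setminus S$ is a swing, while its complement $S\setminus\{j\}$ is not. By the second statement, one further deletion decreases the index. ∎

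For lower quotas we need a measure of how light a swing can be. Define the *slack* by
$$D=\frac{nu}{W}.$$
It is the largest margin by which the quota allows a swing to be outweighed by its complement, in units of the average weight. The next theorem says that equal weights resist deletion best. We write $y_+=\max\{y,0\}$.

**Theorem 3.** *Let $p$ be vulnerable and $0\le k\le n$. Some set $M$ of $k$ players satisfies*
$$\frac{\beta(M)}{\beta}\ \le\ \prod_{i=0}^{k-1}\frac{(n+D-2i)_+}{n-i}. \tag{2}$$
*If all players, including $p$, have weight 1, then every set of $k$ players attains equality.*

The theorem follows from a statement about arbitrary set families. Let
$$\pi_k(n,t)=\prod_{i=0}^{k-1}\frac{(t-i)_+}{n-i}.$$

**Lemma 4.** *Let $n$ elements have positive real weights of average 1. Let $\mathcal F$ be a nonempty family of subsets, each of weight at most $t$, where $0\le t\le n$. For each $k\le n$, some $k$-set is contained in at most a fraction $\pi_k(n,t)$ of the members of $\mathcal F$.*

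*Proof.* We use induction on $k$. The cases $k=0$ and $t=n$ are trivial. Let $\nu_j$ be the fraction of members containing $j$, so that $\sum_jw_j\nu_j\le t$. If some $\nu_j$ is zero, we are done. Otherwise $w_j\le t<n$ for all $j$.

For $0\le x\le t$, define
$$g(x)=\pi_{k-1}\Bigl(n-1,\ (n-1)\frac{t-x}{n-x}\Bigr).$$
Take the members containing $j$, remove $j$, and rescale the other weights to average 1. By induction, some $k$-set containing $j$ lies in at most a fraction $\nu_jg(w_j)$ of $\mathcal F$. We may therefore assume that all $w_j$ lie in the interval on which $g$ is positive.

The function $(t-x)/(n-x)$ is concave and decreasing. On that interval, $1/g$ is thus a product of positive, increasing, convex functions, and $x/g(x)$ is convex. Jensen's inequality gives $\sum_jw_j/g(w_j)\ge n/g(1)$.

Note that $\pi_k(n,t)=tg(1)/n$. If $\nu_jg(w_j)>\pi_k(n,t)$ held for every $j$, we would get the contradiction
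$$t\ \ge\ \sum_jw_j\nu_j\ >\ \frac{tg(1)}n\sum_j\frac{w_j}{g(w_j)}\ \ge\ t.\qquad∎$$

*Proof of Theorem 3.* Rescale the weights to average 1, and apply Lemma 4 to the complements of the swings with $t=(n+D)/2$. The ratio $\beta(M)/\beta$ is $2^k$ times the fraction of these complements that contain $M$. For unit weights the complements are exactly the $t$-sets, so this fraction equals $\pi_k(n,t)$. ∎

**Corollary 5.** *Every vulnerable player has $d\le\max\{2,\lceil2D\rceil+1\}$. For each integer $D\ge1$, there are games attaining equality.*

*Proof.* Let $k$ be the claimed bound. We may assume that $k\le n$ and that all numerators in (2) are positive. Pair factor $i$ with factor $k-1-i$. Since $k-1\ge2D$, the sum of the two numerators is at most the sum of the two denominators. The numerators also differ by twice as much as the denominators. So each pair has product at most 1, and the pair with $i=0$ has product less than 1.

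For unit weights, fixed $D$, and large $n\equiv D\pmod 2$, the product in (2) is
$$1+\frac{kD-k(k-1)/2}{n}+O(n^{-2}).$$
This exceeds 1 for $1\le k\le2D$. ∎

If $p$ is heavy, its slack can be of order $n$ even when $q=T/2$. The next theorem shows that few deletions suffice nevertheless.

**Theorem 6.** *Let $p$ be vulnerable, $w_p\le T/3$, and $q\ge(1/2-\delta)T$ with $\delta\ge0$. Then*
$$d=O\bigl((1+\delta n)\log(2+\delta n)\bigr),$$
*with an absolute implied constant.*

The proof is in the appendix. The bound is optimal up to the logarithm. For unit weights and slack $D\ge1$, we have $q=(1/2-\delta)T$ with $\delta=(D-1)/(2n+2)$. The factors in (2) with $i\le D$ are at least 1, so $d>D>2\delta n$.

## 4 Complexity of Control with a Prescribed Quota

We prepare our reductions with three lemmas. A *system* consists of a set $P$ with positive integer weights, of total $W$, and a positive target $t$ that is the weight of some subset. It defines the game with $w_p=1$ and $q=t+1$, whose swings are the sets of weight $t$.

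We put $R(M)=\beta(M)/\beta$. This is $2^{|M|}$ times the fraction of swings avoiding $M$. A system is *$k$-rigid* if $R(M)>1$ whenever $1\le|M|\le k$. With budget $k$, it is then a no-instance of all three control problems.

**Lemma 7.** *Let $k=k(I)\ge1$ be polynomially bounded and computable in polynomial time. Let $f(I,M)$, for $M\subseteq[k]=\{1,\dots,k\}$, be a GapP function with $f(I,\emptyset)=0$. Given $I$, one can construct in polynomial time a system with $[k]\subseteq P$ and $W>2t$ such that*

1. *$R(M)-1$ has the same sign as $f(I,M)$ for all $M\subseteq[k]$;*
2. *$R(M)\ge1.8\,R(M\cap[k])$ whenever $|M|\le k$ and $M\not\subseteq[k]$.*

*Proof.* For a suitable power of two $K$ depending only on $I$, the function
$$F(B)=K+\sum_{B\subseteq C\subseteq[k]}(-1)^{|C\setminus B|}f(I,C)$$
is in #P. Möbius inversion gives
$$\sum_{M\subseteq B\subseteq[k]}F(B)=K2^{k-|M|}+f(I,M). \tag{3}$$

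Construct a polynomial-size NAND circuit with input bits $s_1,\dots,s_k$ and a further input string $y$. When $B=\{i:s_i=0\}$, it is to accept exactly $F(B)$ strings $y$. We may assume that each $s_i$ feeds a gate and that the output is a gate.

For each gate $g=\mathrm{NAND}(a,b)$, introduce a new bit $e$ and the equation
$$a+b+2g+e=3.$$
This equation forces the correct value of $g$ and determines $e$. Add an equation setting the output to 1. For each $B$, the equations have exactly $F(B)$ solutions in bits.

The bit $s_i$ will indicate whether player $i$ is present. Replace every other bit by $20k$ players, and add an equation saying that exactly one of them is present. In the earlier equations, substitute for the bit the number of players present among the first $10k$. All old solutions are now represented by equally many sets of players.

Choose a base larger than the coefficient sum of every equation, and give each equation its own digit. A player's weight has that player's coefficients as digits, and $t$ has the right-hand sides as digits. No carries occur, so the swings are exactly the sets satisfying all equations. All weights are positive. Each equation has coefficient sum at least 10 and right-hand side at most 3, so $W>2t$.

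By (3), swings exist, and $R(M)=1+2^{|M|-k}f(I,M)/K$ for $M\subseteq[k]$. This proves the first statement.

A player outside $[k]$ occurs in at most a fraction $1/(10k)$ of the swings representing any one solution. Hence at least $9/10$ of the swings avoiding $M\cap[k]$ avoid $M$. As $|M|>|M\cap[k]|$, the second statement follows. ∎

**Lemma 8.** *Given an instance of E-EXACT-SAT, one can compute in polynomial time a budget $k$ and two systems $\Sigma_=$ and $\Sigma_<$, each with $W>2t$, that have the following properties. For a no-instance, both are $k$-rigid. For a yes-instance, some nonempty $M\subseteq[k]$ has $R(M)=1$ in $\Sigma_=$ and $R(M)<1$ in $\Sigma_<$.*

*Proof.* Let $k=k_0+1$. A set $M\subseteq[k]$ encodes the assignment making variable $i\le k_0$ true exactly if $i\in M$. Every assignment is encoded by a nonempty set. Let $e(M)$ count its satisfying extensions. Apply Lemma 7 to the two GapP functions that vanish at $\emptyset$ and otherwise equal
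$$(e(M)-\ell)^2\qquad\text{and}\qquad2(e(M)-\ell)^2-1 .$$
If $e(M)=\ell$, their values are $0$ and $-1$. For a no-instance, both are positive on all nonempty sets, and the two parts of Lemma 7 give rigidity. ∎

To move the quota, we add *$(N,s)$-ballast* to a system with total weight $W_0$ and target $t_0$. This means adding $N$ players of weight $L=W_0+1$ and raising the target by $sL$, where $0\le s\le N$.

**Lemma 9.** *Ballast preserves $R(M)$ for every set $M$ of old players. If $N-2s\ge k$, it preserves $k$-rigidity. If $N-2s=k$, the new system satisfies*
$$\frac tW>\frac12-\frac{k+1}{2N}.$$

*Proof.* A new swing consists of an old swing and any $s$ ballast players. Deleting $r\le N-s$ ballast players therefore multiplies $R$ by
$$\prod_{i=0}^{r-1}\frac{2(N-s-i)}{N-i}.$$
Factor $i$ exceeds 1 if $i<N-2s$. The last claim follows from $W-2t<(k+1)L$ and $W\ge NL$. ∎

We can now prove the main result.

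**Theorem 10.** *Fix rationals $c\ge0$ and $0<\varepsilon<1$. On instances with $w_p\le T/3$, DECREASE is*

1. *NP-complete under the restriction $q>T/2$;*
2. *PP-complete under the restriction $q\ge(1/2-c/n)T$, and PP-hard already for $q=T/2$ and $k=1$;*
3. *$\mathrm{NP^{PP}}$-complete under the restriction $q\ge(1/2-n^{\varepsilon-1})T$, even if $w_p=1$.*

*Proof.* **Part 1.** We apply Theorem 2. For $k\ge2$, it suffices to check that $w_p<q$ and to guess a swing. For $k=1$, we guess a swing whose complement is not a swing. So the problem is in NP, even without the bound on $w_p$.

For hardness, take a PARTITION instance $a_1,\dots,a_n$ with $n\ge2$ and sum $A$. Set $w_j=2a_j$, $w_p=1$, $q=A+1$, and $k=2$. This game is proper, and $p$ is vulnerable exactly if a partition exists.

**Part 2.** By Theorem 6, there is a constant $C$, depending only on $c$, such that every vulnerable player has $d\le C$. It therefore suffices to test the polynomially many sets of size at most $\min\{k,C\}$. Each test asks whether the GapP quantity $2^n(\beta-\beta(M))$ is positive. Closure under truth-table reductions puts the problem in PP.

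For hardness, let $\phi$ be a formula with $m$ variables and $\xi$ satisfying assignments. Apply Lemma 7 with $k=1$ and $f(\phi,\{1\})=2^m-2\xi$, obtaining total weight $W_0$ and target $t_0$. Add $(2,1)$-ballast. Each ballast player $j$ has $R(\{j\})=1$. So some single player has $R(\{j\})<1$ if and only if $\xi>2^{m-1}$.

Keep these players, but now set
$$w_p=W-2t=W_0-2t_0,\qquad q=W-t .$$
Then $T=2q$ and $0<w_p<W/3$. The swings are the sets of weight $t$ together with the sets of weight strictly between $t$ and $W-t$. The latter family is closed under complementation. Lemma 1(a) thus gives
$$\beta(\{j\})-\beta=\mathbb E[x_j;w(S)=t]=\bigl(R(\{j\})-1\bigr)\Pr(w(S)=t),$$
where $R$ still refers to the system. One deletion can decrease the index exactly if $\xi>2^{m-1}$.

**Part 3.** Let $\Sigma_<$ have $n_0$ players. Add ballast with $N-2s=k$, where $N\ge\max\{n_0,(k+1)^{1/\varepsilon}\}$ is polynomially bounded. By Lemmas 8 and 9, this is a reduction from E-EXACT-SAT. Since $N\le n\le2N$,
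$$\frac qT=\frac{t+1}{W+1}\ \ge\ \frac tW\ >\ \frac12-\frac{k+1}n\ \ge\ \frac12-n^{\varepsilon-1}.\qquad∎$$

Theorem 6 also limits any improvement of the exponent in Part 3. If $w_p\le T/3$ and $q\ge(1/2-n^{-1+o(1)})T$, only $2^{n^{o(1)}}$ sets need to be tested. Were this case $\mathrm{NP^{PP}}$-hard, every language in $\mathrm{NP^{PP}}$ could be decided in deterministic time $2^{m^{o(1)}}$ on inputs of length $m$, using polynomial-length queries to a PP oracle.

Next, we fix the quota ratio.

**Theorem 11.** *Fix a rational $\rho\in(0,1)$, and consider only games with $q=\lfloor\rho T\rfloor+1$.*

1. *If $\rho<1/2$, then DECREASE, NONINCREASE, and MAINTAIN are $\mathrm{NP^{PP}}$-complete. For unary weights, the first two are NP-complete.*
2. *If $\rho\ge1/2$, then DECREASE is NP-complete, and it is in P for unary weights. Every instance of NONINCREASE is a yes-instance. MAINTAIN is $\mathrm{NP^{PP}}$-complete.*

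*Proof.* In both cases we start from a system with total weight $W$ and target $t$. We double all its weights and add one player of odd weight $y$. With $w_p=1$, this gives $T=2W+y+1$.

**Case 1: $\rho<1/2$.** Take $\Sigma_<$ for DECREASE and $\Sigma_=$ for the other two goals. By first adding $O(k)$ ballast players as in Lemma 9, we may assume $t/W>\rho$. Set $q=2t+1$. Then $q=\lfloor\rho T\rfloor+1$ holds exactly if
$$\frac{2t}\rho-2W-1\ \le\ y\ <\ \frac{2t+1}\rho-2W-1 .$$
This interval has length greater than 2 and left endpoint greater than $-1$. It therefore contains a positive odd integer. By parity, the new player belongs to no swing, so deleting it doubles $R$. Rigidity and all old values of $R$ are preserved, and Lemma 8 gives $\mathrm{NP^{PP}}$-hardness.

For unary weights, membership in NP follows by guessing $M$. The transformation just described keeps numbers polynomially bounded. So it suffices to reduce an NP-complete problem to systems with small weights, such that no-instances give rigid systems.

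We use VERTEX COVER in graphs of maximum degree 3 [8]. Let the vertices be $1,\dots,r$, let $k$ be the size bound, and assume there are $m\ge36$ edges. Put $c_i=i+(2r+1)i^2$. As in the classical construction of Sidon sets [4], $c_i+c_j$ determines $i+j$ and $i^2+j^2$, and hence $\{i,j\}$.

Give vertex $i$ the weight $w_i=2c_r+1+c_i$. Then $\{i,j\}$ is the only vertex set of weight $w_i+w_j$. Let $t$ be three times the total vertex weight, and give each edge $\{i,j\}$ a player of weight $t-w_i-w_j$. Every swing contains exactly one edge player. Thus there are $m$ swings, each consisting of an edge and its endpoints.

A vertex cover $M$ has $R(M)=0$. Suppose there is no cover of size at most $k$, and let $1\le|M|\le k$. Some swing avoids $M$, since otherwise replacing each edge player in $M$ by an endpoint would give a cover. Therefore
$$R(M)\ \ge\ 2^{|M|}\,\frac{\max\{1,\ m-3|M|\}}m .$$
If $|M|<m/6$, the fraction exceeds $1/2$. Otherwise $2^{|M|}\ge2^{m/6}>m$. In either case $R(M)>1$, so the system is $k$-rigid.

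**Case 2: $\rho\ge1/2$.** These games are proper. Theorem 2 gives the claim on NONINCREASE and both upper bounds for DECREASE.

For the lower bounds, suppose $W>2t$ and set $q=2t+y+1$. Let $A=\rho(2W+1)-2t$, so that $A>1$. The condition $q=\lfloor\rho T\rfloor+1$ becomes
$$\frac{A-1}{1-\rho}\ <\ y\ \le\ \frac A{1-\rho}.$$
This interval has length at least 2 and contains a positive odd integer. By parity, the new swings are the old ones with the new player added. Deleting that player gives index zero, and all other values of $R$ are unchanged.

Starting from $\Sigma_=$, we obtain $\mathrm{NP^{PP}}$-hardness of MAINTAIN. For DECREASE, start instead from any SUBSET SUM instance with target $t\ge1$, adding an item of size $2t+1$ to ensure $W>2t$. Then $p$ is vulnerable exactly if the instance is solvable. With $k=2$, Theorem 2 gives NP-hardness. ∎

Finally, we show what happens if $p$ may hold almost half of the weight.

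**Theorem 12.** *Without a restriction on $w_p$, the following hold.*

1. *For every $n\ge3$, some game with $q=T/2$ has $d=\lfloor\log_2(n+2)\rfloor+1$.*
2. *DECREASE is $\mathrm{NP^{PP}}$-complete under the restriction $q\ge(1/2-2^{-n})T$.*

*Proof.* For the first statement, take $n$ players of weight 1, and let $w_p=n-2$ and $q=n-1$. The quantity $2^n(1-\beta(M))$ equals $n+2$ if $M=\emptyset$, equals 4 if $|M|=1$, and equals $2^{|M|}$ if $|M|\ge2$.

For the second, add $(k+2,0)$-ballast to $\Sigma_<$. Let the resulting system have $n-1$ players, total weight $W$, and target $t$. Let $X$ be the weight of a random subset of its players. Each ballast player outweighs $t$, so $\Pr_M(X\le t)\le1/4$ whenever $|M|\le k$.

Add a player $h$ of weight $H=2^nW$, and set $w_p=H+1$ and $q=H+t+1$. Then $1/2-q/T\le W/(4H)\le2^{-n}$. A set without $h$ is a swing exactly if $X\ge t$, and a set with $h$ is a swing exactly if $X\le t$. For $h\notin M$ and $|M|\le k$, we obtain
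$$\beta(M)=\frac{1+\Pr_M(X=t)}2,\qquad\beta(M\cup\{h\})=\Pr\nolimits_M(X\ge t)\ge\frac34>\frac58\ge\beta .$$
So deleting $h$ never helps, and every other deletion moves the index in the same direction as in the system. Lemmas 8 and 9 complete the reduction. ∎

## 5 Conclusions

We have determined the fixed quota ratios to which the three $\mathrm{NP^{PP}}$-completeness results of Kaczmarek and Rothe extend. For a player with at most a third of the weight, the complexity of decreasing power falls from $\mathrm{NP^{PP}}$ to PP as the quota ratio comes within $O(1/n)$ of one half. It falls again, to NP, when "at least half" is replaced by "more than half." Under strict majority rule, a single SAT query decides whether such control is possible.

Several questions remain. We do not know whether the logarithm in Theorem 6 can be removed. For $q=T/2$ and unrestricted $w_p$, we have proved PP-hardness but no matching upper bound. It would also be interesting to know whether the Shapley–Shubik index, the normalized Penrose–Banzhaf index, or the model with a changing quota [10] has a similar threshold.

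## A Full Proof of Theorem 6

Let
$$\kappa=\lceil3\delta n\rceil+1,\qquad\omega=W/n\ge1,\qquad\tau=\omega/10 .$$
We show that $d=O(\kappa\log(2\kappa))$. Since $d\le n$, we may assume $n>10\kappa$.

The assumption $w_p\le T/3$ gives $w_p\le W/2$ and $T\le3W/2$. By (1),
$$u-v\le6\delta W+2\le2\kappa\omega,\qquad u\le W/2+\kappa\omega\le3W/5 .$$
Thus $Z\le u$ implies $w(S)\ge W/5$. The players lighter than $\tau$ have total weight at most $W/10$. Hence
$$Z\le u\quad\Longrightarrow\quad\sum_{j\in S:\ w_j\ge\tau}w_j\ \ge\ \frac W{10}. \tag{4}$$

We first remove three easy situations.

- If $u\le20\kappa\omega$, then $D\le20\kappa$, and Corollary 5 applies. So assume $u>20\kappa\omega$, which gives $v>0.9u$.
- If $u\le v$, Theorem 2 applies. So assume $v<u$, and put $\mu=\Pr(v<Z\le u)$.
- If $\mu=0$, the swings are the sets with $|Z|\le v$. They are also the swings of the proper game obtained by lowering $w_p$ to $v+1$, and Theorem 2 gives $d\le2$. So assume $\mu>0$.

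Divide $(v,u]$ into $20\kappa$ half-open intervals of equal length, called *cells*. Each cell has length at most $\tau$. Number the players so that $w_1\ge w_2\ge\dots\ge w_n$. We distinguish three cases.

### Case 1: $u\le W/(2000\kappa)$

Here we show that a second-moment effect outweighs the asymmetry of $[-v,u]$. Let $\sigma^2=\sum_jw_j^2=\mathbb E[Z^2]$. For $t\ge0$, define
$$Q(t)=\operatorname{Cov}\bigl(Z^2,\mathbf 1_{|Z|>t}\bigr)=-\mathbb E\bigl[Z^2-\sigma^2;|Z|\le t\bigr].$$
We have $Z^2-\sigma^2=\sum_jw_jx_jZ_j$. Conditioning on $x_j$ and using the symmetry of $Z_j$ gives
$$Q(t)=\sum_jw_j\,\mathbb E\bigl[Z_j;|Z_j-w_j|\le t\bigr].$$
Every term is nonnegative by Lemma 1(c).

Let $t$ be the right endpoint of a most probable cell. Then $t\ge u/2\ge\tau$ and $\Pr(t-\tau<Z\le t)\ge\mu/(20\kappa)$. If $w_j\ge\tau$, then $t+w_j-\tau\ge\max\{t,w_j\}$. For these players, Lemma 1(c) yields
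$$\mathbb E\bigl[Z_j;|Z_j-w_j|\le t\bigr]\ \ge\ t\Pr(t+w_j-\tau<Z_j\le t+w_j)\ =\ 2t\Pr(x_j=-1,\ t-\tau<Z\le t).$$
Multiplying by $w_j$, summing, and using (4), we get
$$Q(t)\ \ge\ \frac{tW}5\Pr(t-\tau<Z\le t)\ \ge\ \frac{uW\mu}{200\kappa}.$$
Moreover,
$$Q(t)-Q(u)=\mathbb E[Z^2-\sigma^2;\ t<|Z|\le u]\ \le\ 2u^2\mu\ \le\ \frac{uW\mu}{1000\kappa}.$$
Consequently,
$$Q(u)\ \ge\ \frac{uW\mu}{250\kappa}. \tag{5}$$

Put $k=2000\kappa$ and $h(z)=(1+z/W)^k$. Let $h_e$ and $h_o$ be the even and odd parts of $h$. The indicator of being a swing is
$$g=\tfrac12\mathbf 1_{|Z|\le u}+\tfrac12\mathbf 1_{|Z|\le v}+\tfrac12\operatorname{sgn}(Z)\mathbf 1_{v<|Z|\le u}.$$
Even and odd functions of $Z$ are uncorrelated, so
$$\operatorname{Cov}(h(Z),g)=-\tfrac12\operatorname{Cov}\bigl(h_e(Z),\mathbf 1_{|Z|>u}\bigr)-\tfrac12\operatorname{Cov}\bigl(h_e(Z),\mathbf 1_{|Z|>v}\bigr)+\mathbb E[h_o(Z);v<Z\le u].$$

Each even power of $Z$ has nonnegative covariance with both indicators, because all of these are nondecreasing functions of $|Z|$. For an upper bound, we may therefore drop the second covariance and keep only the quadratic term of $h_e$ in the first. Since $ku/W\le1$, we also have $h_o(z)\le\sinh(ku/W)\le1.2\,ku/W$ for $0\le z\le u$. With (5), this gives
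$$\operatorname{Cov}(h(Z),g)\ \le\ -\frac{k(k-1)}{4W^2}Q(u)+\frac{1.2\,ku\mu}W\ \le\ \frac{ku\mu}W\Bigl(1.2-\frac{k-1}{1000\kappa}\Bigr)\ <\ 0 .$$

Finally, $h(Z)=\bigl(\sum_j(w_j/W)(1+x_j)\bigr)^k$ is a nonnegative linear combination of indicators $\mathbf 1_{S\cap M=\emptyset}$ with $1\le|M|\le k$. One of them must have negative covariance with $g$, which means $\beta(M)<\beta$. Hence $d\le2000\kappa$.

In the remaining two cases $u>W/(2000\kappa)$. We put $\lambda=v/W$, so that $1/(2500\kappa)<\lambda<1$.

### Case 2: $u>W/(2000\kappa)$ and $w_2\ge2v/3$

Deleting players 1 and 2 multiplies the index by at most 4. For any $M\supseteq\{1,2\}$, each swing avoiding $M$ satisfies
$$Z_M\ \le\ u-\frac{4v}3\ \le\ \frac{10v}9-\frac{4v}3\ \le\ -\frac v5 .$$
By Lemma 1(a), some step from $M$ multiplies the index by at most $1-\lambda/5$. After $\lceil10/\lambda\rceil$ such steps, the index is at most $4e^{-2}\beta<\beta$. Hence $d=O(\kappa)$.

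### Case 3: $u>W/(2000\kappa)$ and $w_2<2v/3$

Let $U(M)=\Pr_M(Z>v)$ and $V(M)=\Pr_M(Z<-v)$. By symmetry,
$$1-\beta=2U(\emptyset)-\mu<2U(\emptyset). \tag{6}$$
We first double the upper tail and then move its threshold from $v$ to $u$.

**Claim A.** *Some set $M$ of size $O(\kappa\log(2\kappa))$ has $U(M)\ge2U(\emptyset)$.*

Start at $M_0=\{1\}$, and let $M_r$ be the result of $r$ independent random steps. Negating all signs preserves the event $|Z|>v$, so $U(M_0)+V(M_0)=2U(\emptyset)$.

By Lemma 1(a), the drift of $V$ is always at most $-\lambda V$. By the same lemma and symmetry, the drift of $U+V=1-\Pr_M(|Z|\le v)$ is
$$\frac1W\,\mathbb E\bigl[Z_M;\ |Z_M-w(M)|\le v\bigr], \tag{7}$$
which is nonnegative by Lemma 1(c).

At $M_0$ we can say more. Let $t=v+w_1$ and $\alpha=\Pr(t-2w_2<Z_1\le t)$. Since $w_2\le\min\{w_1,2v/3\}$, we have $t-2w_2\ge\max\{|v-w_1|,\,v/3\}$. Lemma 1(c) thus shows that (7) is at least $\lambda\alpha/3$ at $M_0$. Furthermore, Lemma 1(b) gives
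$$vV(M_0)=v\Pr(Z_1>t)\ \le\ \mathbb E[Z_1;Z_1>t]=\sum_{j\ge2}w_j\Pr(x_j=-1,\ t-2w_j<Z_1\le t)\ \le\ W\alpha .$$
So the first step raises $U+V$ by at least $\lambda^2V(M_0)/3$ in expectation. For $r\ge1$, it follows that
$$\mathbb E[U(M_r)]\ \ge\ 2U(\emptyset)+\Bigl(\frac{\lambda^2}3-(1-\lambda)^r\Bigr)V(M_0).$$
Taking $r=\lceil\lambda^{-1}\ln(3/\lambda^2)\rceil$ proves Claim A.

**Claim B.** *For every set $M$ and every cell $(t,t']$, there is a set $M'\supseteq M$ with $|M'|\le|M|+8$ and $\Pr_{M'}(Z>t')\ge\Pr_M(Z>t)$.*

Write $A(L)=\Pr_L(Z>t)$ and $B(L)=\Pr_L(Z>t')$. Both are nondecreasing in $L$, and $A\ge B$. If $A(M)=B(M)$, take $M'=M$.

Otherwise, (4) provides a player $j\notin M$ with $w_j\ge\tau$. Let $L=M\cup\{j\}$. Conditioning on $x_j$ gives
$$A(M)=\tfrac12\bigl(A(L)+\Pr\nolimits_L(Z>t+2w_j)\bigr)\ \le\ \tfrac12\bigl(A(L)+B(L)\bigr). \tag{8}$$
At any $L'\supseteq L$, Lemma 1(a,b) and (4) show that the drift of $B$ is
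$$\frac1W\sum_{i\notin L'}w_i\Pr\nolimits_{L'}(x_i=-1,\ t'-2w_i<Z\le t')\ \ge\ \frac{A(L')-B(L')}{10}\ \ge\ \frac{A(L)-B(L')}{10}.$$
Some step therefore replaces the difference $A(L)-B(L')$ by at most $0.9$ times its value. Since $0.9^7<1/2$, seven such steps from $L$ produce a set $M'$ with $B(M')\ge(A(L)+B(L))/2$. Together with (8), this proves Claim B.

Now take the set from Claim A, and apply Claim B to the $20\kappa$ cells from left to right. This adds at most $160\kappa$ players and yields a set $M^*$ with $\Pr_{M^*}(Z>u)\ge2U(\emptyset)$. By (6),
$$\beta(M^*)\ \le\ 1-2U(\emptyset)\ <\ \beta .$$
Thus $d=O(\kappa\log(2\kappa))$ in all three cases. ∎
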